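# Learning with Near-Maximum-Entropy Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Read-once DNF can be learned efficiently over an $\alpha$-bounded maximum entropy distribution with pairwise constraints. We ask what happens when the examples come from an unknown distribution that satisfies the same constraints, but whose entropy is $\Delta$ below the maximum. For $\alpha<1$ and fixed accuracy, efficient learning with statistical queries is possible if and only if $\Delta\le(\log n)^{O(1)}/n$. At $\Delta=(\log n)^k/n$ the complexity is $n^{\Theta(k)}$. It is $n^{\Theta(\log n)}$ even over distributions that are pointwise within a factor $1\pm n^{-0.49}$ of uniform, with no noise in the labels. For large $\alpha$ the critical value of $\Delta$ drops to $n^{-e^{\Theta(\alpha)}}$. It follows that the doubly exponential dependence on $\alpha$ in the algorithm of Mansour and Schain (2001) is unavoidable with statistical queries.

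**Keywords:** PAC-learning, maximum entropy, statistical queries, read-once DNF

## 1. Introduction

The difficulty of learning read-once DNF depends on the distribution of the examples. Over an arbitrary distribution the class is as hard as general DNF (Haussler et al., 1991), while over the uniform distribution it is learnable in polynomial time (Kearns, Li, & Valiant, 1994). Mansour and Schain (2001) extended the positive result to distributions that maximize the entropy subject to the expectations of single attributes and of pairs. They require the distribution to be *$\alpha$-bounded*, which in current terms means an Ising model of bounded width. Their algorithm receives the parameters of the distribution and uses only statistical queries.

The maximum entropy principle tells us which distribution to adopt when we know only the constraints. It does not promise that the examples come from that distribution. The true distribution $P$ satisfies the same constraints, and its entropy falls short of the maximum by some amount $\Delta$, which we call its *deficit*. The deficit interpolates between the model of Mansour and Schain, where it is $0$, and the model in which nothing but the constraints is known, where it can be of order $n$. Our question is how large the deficit may be before efficient learning breaks down.

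One might hope that a few missing bits out of order $n$ do no harm. The known analysis gives much less. The queries of Mansour and Schain have accuracy about $n^{-(3\alpha+1)e^{3\alpha}}$, and a deficit below the square of this quantity goes unnoticed. Recent work learns constant-depth circuits over high-temperature Ising models (Chandrasekaran et al., 2026; Feng et al., 2026), and over the uniform distribution with contamination (Klivans, Stavropoulos, & Vasilyan, 2024), but in quasi-polynomial time. The lifting theorem of Blanc et al. (2025) extends uniform-distribution learners to other distributions, at a cost governed by a decision tree decomposition rather than by closeness.

We answer the question in the statistical query model. Let $\alpha<1$ and fix the accuracy. We give an algorithm that runs in time $n^{O(d)}$ and tolerates a deficit of order $\frac1n(c\ln n/d)^d$ (Theorem 11). We also show that a deficit of order $\frac{\ln n}{n}(36\ln n/d)^d$ forces complexity $n^{\Omega(d)}$ (Theorem 13). Together these give the following picture (Corollary 14).

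| Deficit | Complexity |
|---|---|
| $(\ln n)^k/n$, where $4\le k\le\sqrt{\ln n}$ | $n^{\Theta(k)}$ |
| between $n^{-1+\gamma}$ and $1$, for fixed $\gamma>0$ | $n^{\Theta(\log n)}$ |

In particular, efficient learning is possible exactly when $n\Delta$ is polylogarithmic.

Some restriction on $\alpha$ is necessary. For every large constant $\alpha$ we construct an $\alpha$-bounded distribution for which a deficit of only $n^{-ce^{\alpha}}$ makes the complexity superpolynomial (Theorem 17). This also settles a question about the original model, with no deficit. A learner that makes polynomially many queries needs accuracy $n^{-e^{\Omega(\alpha)}}$ (Corollary 18), so the bound of Mansour and Schain has the right form.

Our algorithm extends their *decorrelating* transformation from a single variable to sets of variables. We show that the resulting functions satisfy a Bessel inequality whose constant does not depend on $n$. Hence, after outliers are removed, the deficit bounds the total squared error in the influences of all sets of a given size. A term of length $l$ can be recovered from any one of its $\binom ld$ subsets of size $d$, so in order to hide the term $P$ must pay for all of them. The weights we use are a set version of interaction screening (Vuffray et al., 2016). The outlier removal follows the filter of Diakonikolas, Kane, and Stewart (2018) for low-degree Chow parameters.

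The work closest to our first lower bound is that of Dachman-Soled et al. (2015). They showed that the Tribes function is $O(n^{-1/3})$-close to a bounded function with no Fourier coefficients of degree up to $\Omega(\log n/\log\log n)$. Thus read-once DNF is hard when the distribution is uniform and some *labels* are wrong. We borrow their tools, duality and hypercontractivity, but keep every label correct and move the distribution instead. Our second lower bound combines the inner product protocol of Aaronson and Wigderson (2009), used to create a gap as in Abboud, Rubinstein, and Williams (2017), with the idea of storing a bit in the phase of a spin system (see Sly, 2010).

The lower bounds concern statistical query algorithms only, and allow any hypothesis. Our algorithm outputs a DNF that need not be read-once. For $\alpha\ge1$ we do not determine the exact exponent of the critical deficit.

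Section 2 defines the model, and Section 3 derives the properties of the distributions that we need. Section 4 presents the algorithm and Section 5 the matching lower bound. Section 6 treats large $\alpha$.

## 2. Model and notation

### 2.1. Read-once DNF

The domain is $\{-1,1\}^n$ with $n\ge2$, and $U$ is the uniform distribution. For a set $A$ of variables let $\chi_A(x)=\prod_{i\in A}x_i$. We write $D(\mathcal E)$ for the probability of an event $\mathcal E$ under $D$.

A term $T$ is a nonempty conjunction of literals. We use the same letter for its $\{0,1\}$-valued function and for its set of variables, so $|T|$ is its length. A read-once DNF $g$ is a disjunction of terms on disjoint sets of variables. Its complement is $\bar g=\prod_T(1-T)$.

### 2.2. Learning using statistical queries

Let $P$ be the distribution of the examples and $g$ the target. A statistical query (Kearns, 1998) is a function $\phi(x,b)$ with values in $[-1,1]$, and the oracle returns $E_P[\phi(x,g(x))]$ to within an accuracy $\tau$. Queries with a larger range are rescaled. An algorithm *learns to error $\epsilon$* if, for every legal oracle, with probability at least $1/2$ it outputs $h$ with $P(h\ne g)\le\epsilon$. We always assume $\epsilon\le1/4$.

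An algorithm *runs in time $t$* if $t$ bounds its number of steps, the time to evaluate a query, and $1/\tau$. Such an algorithm can be simulated from random examples in time polynomial in $t$. An algorithm that makes $Q$ queries of accuracy $\tau$ has *cost* $Q/\tau^2$. Our upper bounds are on the time, and our lower bounds are on the cost. Both lower bounds use the following standard argument (cf. Blum et al., 1994).

**Lemma 1.** *Let $\mathcal R$ be a distribution of pairs $(x,b)$ in which $b$ is independent of $x$ and takes each value with probability at least $1/3$. Let $(P,g)$ be a random instance such that for every query $\phi$,*
$$E_{(P,g)}\Big[\big(E_P[\phi(x,g(x))]-E_{\mathcal R}[\phi]\big)^2\Big]\le\xi .$$
*Then an algorithm that learns every such instance to error $1/4$ has cost at least $\frac1{2\xi}-144$.*

**Proof:** Let the oracle answer $E_{\mathcal R}[\phi]$ whenever this is legal. Fix the coins of the algorithm, and consider the run in which all answers are of this form. Its queries and its output $h$ do not depend on the instance. By Markov's inequality, some answer is illegal with probability at most $Q\xi/\tau^2$. The error of $h$ under $\mathcal R$ is at least $1/3$, so its error on the instance is at most $1/4$ with probability at most $144\xi$. Hence $(Q/\tau^2+144)\xi\ge1/2$. □

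## 3. Near-maximum-entropy distributions

### 3.1. Bounded MEM distributions

A strictly positive distribution that maximizes the entropy subject to the values of $E[x_i]$ and $E[x_ix_j]$ is called an MEM distribution. These are the distributions of the form
$$D(x)\propto e^{G(x)},\qquad G(x)=\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i ,$$
where $J$ is symmetric with zero diagonal. In the coordinates $X_i=(1+x_i)/2$ we can write $D\propto e^{-X^t\mathbf MX-\mathbf w^tX}$ with $\mathbf M$ symmetric. Following Mansour and Schain, $D$ is *$\alpha$-bounded* if $|\mathbf M_iX|\le\alpha$ and $|\mathbf w_i|\le\alpha$ for all $i$ and all $X\in\{0,1\}^n$. Throughout,
$$\kappa=e^{3\alpha},\qquad p=\frac1{1+\kappa},$$
and $G_A$ is the sum of the monomials of $G$ that contain a variable of $A$.

**Lemma 2.** *Let $D$ be $\alpha$-bounded.*

1. *$\sum_j|J_{ij}|\le\alpha$ for every $i$.*
2. *Flipping one variable changes $D(x)$ by a factor of at most $\kappa$, and $e^{|G_A(x)|}\le\kappa^{|A|/2}$.*
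3. *Given any event determined by the variables outside a term $T$, the probability that $T$ is satisfied is between $p^{|T|}$ and $(1-p)^{|T|}$.*

**Proof:** The positive entries of a row of $\mathbf M$ sum to at most $\alpha$, and the negative entries to at least $-\alpha$. Since $J_{ij}=-\mathbf M_{ij}/2$ for $i\neq j$, part 1 follows. The first claim of part 2 is Lemma 10 of Mansour and Schain (2001). It says that $2(|h_i|+\sum_j|J_{ij}|)\le3\alpha$, which gives the second claim. It also shows that, given any values of any of the other variables, $x_i$ takes each value with probability at least $p$. Part 3 follows by the chain rule. □

### 3.2. The entropy deficit

Let $H$ denote entropy in nats. We say that $P$ has *deficit at most $\Delta$* with respect to $D$ if $P$ and $D$ have the same expectations $E[x_i]$ and $E[x_ix_j]$, and $H(P)\ge H(D)-\Delta$.

In *learning with deficit $\Delta$* the algorithm receives $\alpha$ and the parameters of $D$. Its queries are answered, and its error is measured, under an unknown $P$ of deficit at most $\Delta$.

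Since $\ln D$ is a quadratic polynomial, $E_P[\ln D]=E_D[\ln D]$. This gives the well-known identity (Csiszár, 1975)
$$H(D)-H(P)=KL(P\,\|\,D).\tag{1}$$
Our algorithm relies only on the bound $KL(P\|D)\le\Delta$, in the following form.

**Lemma 3.** *Let $KL(P\|D)\le\Delta$, and let $r=P/D$ and $r_0=\min(r,4)$. Then $|P(\mathcal E)-D(\mathcal E)|\le\sqrt\Delta$ for every event $\mathcal E$, and*
$$E_D[(r_0-1)^2]\le9\Delta,\qquad E_D[r-r_0]\le4\Delta .$$

**Proof:** The first claim follows from Pinsker's inequality. Since $r\ln r-r+1\ge(\sqrt r-1)^2$, we have $E_D[(\sqrt r-1)^2]\le\Delta$. Pointwise, $(r_0-1)^2\le9(\sqrt r-1)^2$ and $r-r_0\le4(\sqrt r-1)^2$. □

### 3.3. Decorrelating a set of variables

For a set $A$ of variables define
$$\psi_A(x)=\chi_A(x)e^{-G_A(x)},\qquad D_A(x)=D(x)e^{-G_A(x)} .$$
The function $D_A$ does not depend on the variables of $A$, and $D\psi_A=\chi_AD_A$. Therefore
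$$E_D[f\psi_A]=0\quad\text{whenever $f$ does not depend on some variable of $A$.}\tag{2}$$

Fix $1\le d<n$, and let $\psi(x)$ be the vector of all $\psi_A(x)$ with $|A|=d+1$. Over the uniform distribution these functions are orthonormal. The next lemma is our substitute for orthonormality, and it holds for every $\alpha$.

**Lemma 4.** *Let $D$ be $\alpha$-bounded and $B=(2e^{4\alpha})^{d+1}$. Then $E_D[(v\cdot\psi)^2]\le B$ for every unit vector $v$.*

**Proof:** Fix $A$, and let $c_j=\sum_{i\in A}|J_{ij}|$, so that $\sum_jc_j\le\alpha(d+1)$. Let $|A'|=d+1$ and $\Lambda=A'\setminus A$. We have
$$E_D[\psi_A\psi_{A'}]=\sum_x\chi_A\chi_{A'}D_{A'}e^{-G_A}.$$
Fix the variables outside $\Lambda$. The summand depends on the remaining variables only through $\prod_{j\in\Lambda}x_je^{-b_jx_j}$, where $b_j=\sum_{i\in A}J_{ij}x_i$. Now
$$\Big|\sum_{x_j}x_je^{-b_jx_j}\Big|=|\tanh b_j|\sum_{x_j}e^{-b_jx_j}\le c_j\sum_{x_j}e^{-b_jx_j}.$$
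It follows that
$$|E_D[\psi_A\psi_{A'}]|\le E_D\big[e^{-G_A-G_{A'}}\big]\prod_{j\in\Lambda}c_j\le\kappa^{d+1}\prod_{j\in\Lambda}c_j .$$
Sum this over $A'$. There are at most $2^{d+1}$ choices of $A'\cap A$, and the products sum over $\Lambda$ to at most $\prod_j(1+c_j)\le e^{\alpha(d+1)}$. Thus every absolute row sum of the symmetric matrix $E_D[\psi\psi^t]$ is at most $B$, and so is every eigenvalue. □

## 4. Learning read-once DNF

In this section $D$ is $\alpha$-bounded and $P$ has deficit at most $\Delta\le\epsilon^2/64$. The constants in the running times depend on $\alpha$.

### 4.1. The influence of a set

Define the *influence* of $A$ by $I(A)=E_D[\bar g\psi_A]$. For a term $T$ of $g$, let $\rho_T$ be the probability under $D$ that $T$ is the only satisfied term. Put
$$\Gamma_T=\tfrac15\kappa^{-(d+1)/2}\rho_T,\qquad t=\tfrac1p\ln\big(5\kappa^{d+1}/p\big).$$
Let $V_0$ be the set of variables that appear in terms of length less than $t$. We first show that, given the exact influences, any $d$ variables of a term point to the remaining ones.

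**Lemma 5.** *Assume $D(g=0)\ge\epsilon/2$. Then $|V_0|\le tp^{-t}\ln(2/\epsilon)$, and every term $T$ has $\rho_T\ge p^{|T|}\epsilon/2$. Moreover, if $S\subseteq T$ and $|S|=d$, then*

1. *$|I(S\cup\{j\})|\ge5\Gamma_T$ for $j\in T\setminus S$;*
2. *$|I(S\cup\{j\})|\le\Gamma_T$ for $j\notin T\cup V_0$.*

**Proof:** If $s$ terms have length less than $t$, then $\epsilon/2\le(1-p^t)^s$ by Lemma 2(3). This bounds $|V_0|$. Write $\bar g=(1-T)F$, where $F$ is the product over the other terms. Then $\rho_T=E_D[TF]\ge p^{|T|}E_D[F]\ge p^{|T|}\epsilon/2$.

Let $A=S\cup\{j\}$. By (2), $I(A)=-E_D[TF\psi_A]$. If $j\in T\setminus S$, then $\chi_A$ is constant where $T=1$. Hence $|I(A)|\ge\kappa^{-(d+1)/2}\rho_T$, which is part 1.

If $x_j$ does not appear in $g$, then $I(A)=0$ by (2). The remaining case is that $j$ belongs to another term $T'$, with $|T'|\ge t$. Write $F=(1-T')F'$. By (2) again, $I(A)=E_D[TT'F'\psi_A]$. Given $TF'=1$, the term $T'$ is satisfied with probability at most $e^{-pt}$ and is unsatisfied with probability at least $p$. Therefore $|I(A)|\le\kappa^{(d+1)/2}e^{-pt}\rho_T/p=\Gamma_T$. □

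### 4.2. Estimating the influences

The oracle gives expectations under $P$ and not under $D$. A small part of $P$ may lie where $\psi$ is very large in one direction. The procedure **Filter** (figure 1) computes a weight $\omega(x)\in[0,1]$ that suppresses this part. Let $L=\binom n{d+1}\kappa^{d+1}$, so that $\|\psi(x)\|^2\le L$ for all $x$.

> **Filter**
>
> 1. Let $\omega\equiv1$.
> 2. Estimate $\Sigma=E_P[\omega\psi\psi^t]$ to within $B/2$ in operator norm. Use the estimate either to certify $\|\Sigma\|\le10B$, or to find a unit vector $v$ with $v^t\Sigma v\ge8B$.
> 3. In the first case RETURN $\omega$.
> 4. In the second case multiply $\omega$ by $1-(v\cdot\psi)^2/L$ and go to step 2.

*Figure 1.* Removing outliers.

**Lemma 6.** *Filter runs in time $n^{O(d)}$. For its output $\omega$, the numbers $\tilde I(A)=E_P[\omega\bar g\psi_A]$ satisfy*
$$\sum_{|A|=d+1}\big(\tilde I(A)-I(A)\big)^2\le196B\Delta .$$

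**Proof:** An update decreases $E_P[\omega]=E_D[r\omega]$ by at least $8B/L$. So there are at most $L$ updates, which gives the running time.

By Lemma 4, an update decreases $E_D[r_0\omega]$ by at most $4B/L$. It therefore decreases $E_D[(r-r_0)\omega]$ by at least as much. Summing over the updates and using Lemma 3,
$$E_D[r_0(1-\omega)]\le E_D[r-r_0]\le4\Delta .$$
Since $0\le r_0(1-\omega)\le4$, in the norm of $L^2(D)$ we get
$$\|r_0\omega-1\|\le\|r_0-1\|+\|r_0(1-\omega)\|\le3\sqrt\Delta+4\sqrt\Delta .$$
For any unit vector $v$,
$$v\cdot(\tilde I-I)=E_D[(r_0\omega-1)\,\bar g\,(v\cdot\psi)]+E_D[(r-r_0)\,\omega\,\bar g\,(v\cdot\psi)] .$$
We apply the Cauchy–Schwarz inequality to both summands. The first is at most $7\sqrt{B\Delta}$, by Lemma 4. The second is at most
$$\big(E_D[r-r_0]\cdot E_P[\omega(v\cdot\psi)^2]\big)^{1/2}\le\sqrt{40B\Delta}.$$
Hence $\|\tilde I-I\|\le14\sqrt{B\Delta}$. □

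### 4.3. The algorithm

The algorithm appears in figure 2. It uses the influences to build a list of candidate terms, and then checks each candidate directly under $P$. Its parameters are
$$\ell=\Big\lceil\tfrac1p\ln\tfrac{8n}\epsilon\Big\rceil,\qquad K=\ell+\Big\lceil tp^{-t}\ln\tfrac2\epsilon\Big\rceil,\qquad\Gamma=\tfrac{\epsilon}{20}\,p^{\ell}\kappa^{-(d+1)/2}.$$

> **LearnNearMaxEnt**$(\epsilon,d,D,\alpha)$
>
> 1. Estimate $P(g=0)$ with accuracy $\epsilon/8$. IF the estimate is at most $3\epsilon/4$ RETURN the constant $1$.
> 2. Run **Filter**. Estimate every $\tilde I(A)$, $|A|=d+1$, with accuracy $\Gamma$.
> 3. FOR each set $S$ of size $d$, let $V_S$ consist of $S$ and the $K$ variables $j\notin S$ whose estimates of $\tilde I(S\cup\{j\})$ are largest in absolute value (all of them, if there are fewer than $K$).
> 4. Let $\mathcal C$ be the set of terms of length at most $\ell$ whose variables lie in a single $V_S$.
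> 5. FOR each $T\in\mathcal C$, estimate $E_P[T\bar g]$ with accuracy $\epsilon/(8|\mathcal C|)$. Keep $T$ if the estimate is at most $\epsilon/(8|\mathcal C|)$.
> 6. RETURN the disjunction of the terms that were kept.

*Figure 2.* Learning read-once DNF with an entropy deficit.

Since $t=O(d)$, we have $(K+d)/\ell=2^{O(d)}$. Hence $|\mathcal C|\le n^d(2e(K+d)/\ell)^\ell=(n/\epsilon)^{O(d)}$, and the algorithm runs in time $(n/\epsilon)^{O(d)}$.

If the algorithm stops in step 1, its error is below $\epsilon$. Otherwise $D(g=0)\ge\epsilon/2$ by Lemma 3, and we assume this for the rest of the section.

Call a term of $g$ *missed* if it has length at most $\ell$ and is not in $\mathcal C$. Let $\mathcal M$ be the set of missed terms. Let $\mathcal E_{\mathcal M}$ be the event that $g=1$ and all the satisfied terms are missed.

**Lemma 7.** *The error of the output is at most $\epsilon/2+D(\mathcal E_{\mathcal M})$. Every missed term has length more than $d$, and for a constant $C_1=e^{O(1+\alpha)}$,*
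$$\sum_{T\in\mathcal M}\binom{|T|}{d}\rho_T^2\le C_1^d\,\Delta .\tag{3}$$

**Proof:** Step 5 keeps every term of $g$ that is in $\mathcal C$, and it bounds the probability of a false positive by $\epsilon/4$. A false negative either satisfies a term longer than $\ell$ or lies in $\mathcal E_{\mathcal M}$. Under $D$ the first event has probability at most $n(1-p)^\ell\le\epsilon/8$. Passing from $D$ to $P$ adds at most $\sqrt\Delta\le\epsilon/8$. This proves the error bound.

A term of length at most $d$ is contained in some $S$, so it is not missed. Let $T$ be missed, and let $S\subset T$ have size $d$. We claim that some $A=S\cup\{j\}$ has $|\tilde I(A)-I(A)|>\Gamma_T$.

Suppose not. By Lemma 5, $\Gamma<\Gamma_T$. By the same lemma, the estimate for $j$ then has absolute value above $3\Gamma_T$ when $j\in T\setminus S$, and below $3\Gamma_T$ when $j\notin T\cup V_0$. Since $|T\cup V_0|\le K$, we get $T\subseteq V_S$, a contradiction.

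The set $S$ determines $T$, so each $A$ arises from at most $d+1$ pairs $(T,S)$. By Lemma 6,
$$\sum_{T\in\mathcal M}\binom{|T|}d\Gamma_T^2\le196(d+1)B\Delta ,$$
and substituting the values of $\Gamma_T$ and $B$ gives (3). □

For a very small deficit no term is missed. This recovers the bound that is implicit in Mansour and Schain (2001).

**Theorem 8.** *There is an absolute constant $C$ such that, for every fixed $\alpha$, read-once DNF can be learned to error $\epsilon$ in time polynomial in $n/\epsilon$ with deficit $(\epsilon/n)^{C(1+\alpha)e^{3\alpha}}$.*

**Proof:** Take $d=1$. By Lemma 5, a missed term would have $\rho_T\ge p^\ell\epsilon/2=(\epsilon/n)^{O((1+\alpha)e^{3\alpha})}$. For large $C$ this contradicts (3). □

### 4.4. The case $\alpha<1$

With a larger deficit some terms may be missed. Inequality (3) shows that a missed term is rarely the *only* satisfied term. We still have to exclude the possibility that missed terms are often satisfied in large groups, and this is where $\alpha<1$ is used. Let $N(x)$ be the number of terms of $g$ that $x$ satisfies.

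**Lemma 9.** *For $\alpha<1$ there is a constant $C_2=C_2(\alpha)$ such that $E_D[N]\le C_2/D(g=0)$.*

**Proof:** Let $|J|$ be the matrix with entries $|J_{ij}|$, and let $R=\sum_{k\ge1}|J|^k$. By Lemma 2(1), the row sums of $R$ are at most $1/(1-\alpha)$.

We use Dobrushin's comparison inequality (Georgii, 1988, Chapter 8) in the following form. If two assignments to a set $\Lambda$ differ only inside $T\subseteq\Lambda$, then for $i\notin\Lambda$ the two conditional probabilities of $x_i=1$ differ by at most $\sum_{j\in T}R_{ij}$. (To see this, couple the updates of the two Gibbs samplers optimally. In a stationary state the disagreement probabilities satisfy $\delta_i\le\sum_j|J_{ij}|\delta_j$ outside $\Lambda$, and iterating gives the bound.)

For distinct terms let $R(T,T')=\sum_{i\in T,j\in T'}R_{ij}$. Expose the literals of $T'$ one at a time. Each conditional probability is at least $p$, so for every assignment $z$ to the variables of $T$,
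$$D(T'=1\mid z)\ge D(T'=1\mid T=1)\,\big(1-R(T,T')/p\big).$$
Averaging over $z$ and using Lemma 2(3),
$$\mathrm{Cov}(T,T')\le\frac{R(T,T')}p\,E_D[TT']\le\frac{R(T,T')}p\,(1-p)^{|T'|}E_D[T].$$
For each pair, apply this with $T$ the shorter term. Since $|T|(1-p)^{|T|}\le1/p$,
$$\mathrm{Var}(N)\le E_D[N]+2\sum_TE_D[T]\,\frac{|T|(1-p)^{|T|}}{p(1-\alpha)}\le C_2E_D[N],$$
where $C_2=1+2/(p^2(1-\alpha))$. By Chebyshev's inequality, $D(N=0)\le C_2/E_D[N]$. □

**Lemma 10.** *For $\alpha<1$ there is a constant $C_3=C_3(\alpha)$ such that*
$$D(\mathcal E_{\mathcal M})\le\frac\epsilon4+e^{C_3/\epsilon^2}\sum_{T\in\mathcal M}\rho_T .$$

**Proof:** Let $\mathcal N(x)$ be the set of terms with exactly one false literal, and let $W(x)=\sum_{T\in\mathcal N(x)}1/|T|$. By Lemma 2(2), $D(T\in\mathcal N(x))\le\kappa|T|E_D[T]$, so $E_D[W]\le\kappa E_D[N]$. Let $b=8(1+\kappa)C_2/\epsilon^2$. By Lemma 9 and Markov's inequality, $D(N+W>b)\le\epsilon/4$.

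Let $x\in\mathcal E_{\mathcal M}$ satisfy $N(x)+W(x)\le b$. Let $\mathcal S$ consist of all the satisfied terms except the first. In each term of $\mathcal S$ flip one variable, chosen uniformly, and call the result $y$. Then $y$ satisfies exactly one term, and that term is missed. Also $W(y)\le b$, $\mathcal S\subseteq\mathcal N(y)$, and $D(x)\le\kappa^{|\mathcal S|}D(y)$.

The pair $(y,\mathcal S)$ determines $x$, and the probability of moving from $x$ to $y$ is $\prod_{T\in\mathcal S}1/|T|$. So the total mass that moves to $y$ is at most
$$D(y)\sum_{\mathcal S\subseteq\mathcal N(y)}\ \prod_{T\in\mathcal S}\frac\kappa{|T|}\le D(y)\,e^{\kappa W(y)}\le D(y)\,e^{\kappa b}.$$
Summing over $y$ proves the lemma. □

**Theorem 11.** *For every $\alpha<1$ there is a constant $C$ such that, for all $1\le d<n$ and every $\alpha$-bounded $D$, read-once DNF can be learned to error $\epsilon$ in time $(n/\epsilon)^{O(d)}$ with deficit*
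$$\Delta=\frac{e^{-C/\epsilon^2}}{n}\Big(\frac{\ln n}{Cd}\Big)^d .$$

**Proof:** Take $C\ge\max(16C_1,64)$. We use the inequality $(y/d)^d\le e^y$. It shows that $\Delta\le\epsilon^2/64$, and that the right side of (3) is at most
$$\frac{e^{-C/\epsilon^2}}n\Big(\frac{\ln n}{16d}\Big)^d\le\frac{\epsilon^2}{64}\,n^{-15/16}.$$
Since $p>e^{-4}$, a term of length at most $(\ln n)/16$ has $\rho_T^2\ge\epsilon^2n^{-1/2}/4$ by Lemma 5. Such a term is therefore not missed. So every missed term has
$$\binom{|T|}d\ge\Big(\frac{|T|}d\Big)^d\ge\Big(\frac{\ln n}{16d}\Big)^d,$$
and (3) gives $\sum_{T\in\mathcal M}\rho_T^2\le e^{-C/\epsilon^2}/n$. There are at most $n$ terms, so $\sum_{T\in\mathcal M}\rho_T\le e^{-C/(2\epsilon^2)}$. For $C$ large enough Lemma 10 gives $D(\mathcal E_{\mathcal M})\le\epsilon/2$, and Lemma 7 completes the proof. □

## 5. A matching lower bound

In this section $D=U$, which is $\alpha$-bounded for every $\alpha$. A distribution is *$d$-wise uniform* if its marginal on every $d$ variables is uniform. We perturb $U$ so that the positive examples and the negative examples are both $d$-wise uniform.

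### 5.1. Hiding the low-order statistics

For $f$ with values in $\{0,1\}$, let $\hat f(S)=E_U[f\chi_S]$ and $W_k(f)=\sum_{1\le|S|\le k}\hat f(S)^2$. We use Bonami's inequality, which states that a polynomial $F$ of degree at most $d$ satisfies $E_U[F^4]\le9^dE_U[F^2]^2$ (O'Donnell, 2014, Chapter 9).

**Lemma 12.** *Suppose that $f$ takes each value with probability at least $1/3$, and that $3^d\sqrt{W_{2d}(f)}\le1/12$. Then there is a function $u$ with $|u|\le8\cdot3^d\sqrt{W_d(f)}$ such that $P=(1+u)U$ is a distribution, and for $b\in\{0,1\}$ we have $P(f=b)=U(f=b)$ and $P(\cdot\mid f=b)$ is $d$-wise uniform.*

**Proof:** All expectations are under $U$. Fix $b$, let $\mathbf 1_b$ be the indicator of $f=b$, and let $\mu=E[\mathbf 1_b]$. Let $F$ have degree at most $d$, with $E[F^2]=1$. Since $F^2$ has degree at most $2d$,
$$E[\mathbf 1_bF^2]\ge\mu-\sqrt{W_{2d}(f)\,E[F^4]}\ge\tfrac13-\tfrac1{12}=\tfrac14 .$$
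By Hölder's inequality, $E[\mathbf 1_bF^2]\le E[\mathbf 1_b|F|]^{2/3}E[F^4]^{1/3}$. Hence $E[\mathbf 1_b|F|]\ge3^{-d}/8$. With $\eta=8\cdot3^d\sqrt{W_d(f)}$ we get
$$\big|\mu E[F]-E[\mathbf 1_bF]\big|\le\sqrt{W_d(f)}\le\eta\,E[\mathbf 1_b|F|].$$

Thus $F\mapsto\mu E[F]-E[\mathbf 1_bF]$ is a linear functional of norm at most $\eta$ on a subspace of $L^1(\{f=b\})$. By the Hahn–Banach theorem, it is represented by a function $u$ on $\{f=b\}$ with $|u|\le\eta$. That is,
$$E[\mathbf 1_b(1+u)F]=\mu E[F]\quad\text{for all $F$ of degree at most $d$.}$$
Do this for both values of $b$. Since $\eta\le2/3$, the function $(1+u)U$ is positive, and it has the required properties. □

**Theorem 13.** *Let $n$ be large, let $2\le d\le(\ln n)/20$, and let*
$$\Delta_d=\frac{750\ln n}{n}\Big(\frac{36\ln n}d\Big)^d .$$
*Learning read-once DNF to error $1/4$ with deficit $\Delta_d$ with respect to $U$ has cost at least $\frac1{32}\binom n{d+1}-144$. This holds even if $|2^nP(x)-1|\le\sqrt{\Delta_d}$ for all $x$.*

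**Proof:** Let $w$ be the largest integer with $w2^w\le n/2$. For large $n$ we have $\ln n\le w\le\log_2n-1$ and $2^{-w}\le4(w+1)/n$. Let $f$ be the disjunction of $2^w$ disjoint terms of length $w$. Then $U(f=0)=(1-2^{-w})^{2^w}$ lies in $[1/3,1/e]$.

The nonconstant Fourier coefficients of each factor $1-T$ have absolute value $2^{-w}$. So for $1\le k\le w/2$ and $z=k/w$,
$$z^kW_k(f)\le\sum_{S\ne\emptyset}\hat f(S)^2z^{|S|}\le\big(1+4^{-w}(1+z)^w\big)^{2^w}-1\le\exp(2^{-w}e^k)-1\le2^{1-w}e^k .$$
Thus $W_k(f)\le2^{1-w}(ew/k)^k$. Since $d\le w/20$,
$$3^d\sqrt{W_{2d}(f)}\le\sqrt2\,\Big(\frac{3ew}{2d}\Big)^d2^{-w/2}\le\sqrt2\,(30e)^{w/20}\,2^{-w/2}=o(1).$$
Apply Lemma 12 on the variables of $f$, and leave the other variables uniform. The resulting $u$ satisfies
$$u^2\le128\cdot2^{-w}(9ew/d)^d\le\Delta_d .$$
The distribution $P=(1+u)U$ is $2$-wise uniform, and $KL(P\|U)\le E_U[u^2]$. By (1), its deficit is at most $\Delta_d$.

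Obtain a random instance from $(P,f)$ by permuting the variables uniformly and negating each with probability $1/2$. Let $\mathcal R$ have uniform $x$ and an independent label with the distribution of $f$ under $U$. The difference in Lemma 1 is $\sum_bE_U[f_b\phi_b]$, where $\phi_b=\phi(\cdot,b)$, and $f_b$ is the randomly transformed version of $(1+u)\mathbf 1_b-U(f=b)$.

We have $|f_b|\le2$, and $\hat f_b(S)=0$ unless $d<|S|\le n/2$. The random signs cancel the cross terms, and the random permutation spreads the weight of each level evenly. Hence
$$E\big[E_U[f_b\phi_b]^2\big]=\sum_S\hat\phi_b(S)^2\,E\big[\hat f_b(S)^2\big]\le4\Big/\binom n{d+1}.$$
Lemma 1 applies with $\xi=16/\binom n{d+1}$. □

### 5.2. The threshold

We now combine the two bounds. Complexity $n^{\Theta(k)}$ means that time $n^{O(k)}$ suffices for every $\alpha$-bounded $D$, and that cost $n^{\Omega(k)}$ is necessary for some such $D$.

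**Corollary 14.** *Fix $\alpha<1$ and $\epsilon\le1/4$, and consider learning read-once DNF with statistical queries with deficit $\Delta=\Delta(n)$.*

1. *Polynomial time is possible if and only if $\Delta\le(\ln n)^{O(1)}/n$.*
2. *If $\Delta=(\ln n)^k/n$ for an integer $4\le k\le\sqrt{\ln n}$, the complexity is $n^{\Theta(k)}$.*
3. *If $n^{-1+\gamma}\le\Delta\le1$ for a fixed $\gamma>0$, the complexity is $n^{\Theta(\log n)}$.*

**Proof:** We may assume that $n$ is large. For the upper bound in part 2 use Theorem 11 with $d=4k$, noting that $\ln n/(Cd)\ge(\ln n)^{1/3}$. For the lower bound use Theorem 13 with $d=\lfloor k/2\rfloor$. Part 1 follows from part 2, since the problem only gets harder as $\Delta$ grows.

For the lower bound in part 3 take $d=\lfloor c\ln n\rfloor$, where $0<c\le1/20$ and $c\ln(36/c)\le\gamma/2$. For the upper bound, let $\mathcal E$ be the event that a term of length more than $(2/p)\ln n$ is satisfied. Then $D(\mathcal E)\le1/n$, and the data processing inequality gives $P(\mathcal E)\le(\Delta+\ln2)/\ln n=o(1)$. It therefore suffices to run steps 5 and 6 of figure 2 on all terms of length at most $(2/p)\ln n$, as in Verbeurgt (1990). □

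## 6. Large values of $\alpha$

When $\alpha$ is large, $D$ can have many phases, and Lemma 9 fails. We arrange that in each phase either many terms are satisfied or, with very high probability, none is. The label is then a parity function of the phase, except on a set of examples so small that a tiny deficit can hide it.

In this section $\alpha$ is a large constant, $n$ is large in terms of $\alpha$, and $k=\lfloor n^{1/100}\rfloor$. We identify the values $1$ and $-1$ of a variable with the bits $1$ and $0$.

### 6.1. A formula for parity with a gap

Let $q$ be the largest power of $2$ with $q^{q/2}\le k$, and let $a=q/4$. Let $Y$ be the set of $a$-tuples of polynomials of degree less than $a$ over $\mathbb F_q$. Since $q\ln q=\Theta(\ln n)$,
$$|Y|=q^{a^2}=n^{\Theta(\log n/\log\log n)}.$$
Let $\Pi$ be the set of polynomials of degree less than $2a$, so that $|\Pi|\le k$. For $s,y\in Y$ let $\pi_{s,y}=\sum_js_jy_j\in\Pi$.

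Let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. Call $\pi\in\Pi$ *accepting* if its coefficient of degree $a-1$ has trace $1$. Put $\langle s,y\rangle=1$ if $\pi_{s,y}$ is accepting, and $\langle s,y\rangle=0$ otherwise. This is a nondegenerate bilinear form over $\mathbb F_2$.

A *feature* is a function $y\mapsto\mathrm{Tr}(\sum_jc_jy_j(\zeta))$, where $\zeta\in\mathbb F_q$ and $c\in\mathbb F_q^a$. There are at most $q^{a+1}\le k$ features, and each is a parity of the bits of $y$. The next lemma restates the protocol of Aaronson and Wigderson (2009).

**Lemma 15.** *Let $l\ge33\ln k$. For every $s\in Y$ and $\pi\in\Pi$ there is a list of $l$ tests, each prescribing the value of one feature, with the following property. If $\pi_{s,y}=\pi$ then $y$ passes all the tests, and otherwise $y$ fails at least $l/8$ of them.*

**Proof:** A nonzero $\pi'\in\Pi$ has fewer than $q/2$ roots. So for uniform $\zeta,c\in\mathbb F_q$, we have $\mathrm{Tr}(c\pi'(\zeta))=1$ with probability at least $1/4$. Since $ke^{-l/32}<1$, Hoeffding's inequality gives pairs $(\zeta_i,c_i)$, $i\le l$, such that every nonzero $\pi'$ has $\mathrm{Tr}(c_i\pi'(\zeta_i))=1$ for at least $l/8$ indices. Let the $i$th test be
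$$\mathrm{Tr}\Big(\sum_jc_is_j(\zeta_i)\,y_j(\zeta_i)\Big)=\mathrm{Tr}\big(c_i\pi(\zeta_i)\big),$$
and apply the above to $\pi'=\pi_{s,y}-\pi$. □

### 6.2. Storing the features in an MEM distribution

**Lemma 16.** *For $\alpha\ge5$ there is a constant $0<\delta\le e^{3-\alpha}$ such that, for large $n$, some $\alpha$-bounded MEM distribution $D$ is a mixture of product distributions $D_\theta$ with the following properties.*

1. *Each feature has its own block of $m\ge k^{97}$ variables.*
2. *There is a set of* good *values of $\theta$, of probability at least $1-e^{-k}$. A good $\theta$ determines some $y\in Y$, and each $y$ is obtained with probability at most $2/|Y|$.*
3. *If $\theta$ is good, then under $D_\theta$ each variable in the block of a feature differs from the value of that feature on $y$ with probability between $\delta/2$ and $2\delta$.*

**Proof:** We introduce a set $V$ of auxiliary bits $z_v$. It contains the bits of $y$, of which there are at most $\ln^2n$. For each feature, given as the parity of a set $I$ of these bits, it also contains enough bits $z_{I,0},z_{I,1},\dots$ to write their integer sum in binary. Define
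$$\mathrm{Pen}(z)=\sum_I\Big(\sum_{i\in I}z_i-\sum_j2^jz_{I,j}\Big)^2 .$$
The Boolean zeros of $\mathrm{Pen}$ are in bijection with $Y$, and at a zero $z_{I,0}$ is the value of the feature. At the other Boolean points $\mathrm{Pen}\ge1$. For large $n$ we have $|V|\le k^2$, and the absolute values of the coefficients of $\mathrm{Pen}$ sum to at most $k^3$.

Give each $v\in V$ a block of $m=\lfloor n/|V|\rfloor$ variables, and let $\sigma_v(x)$ be their sum. The block of a feature is the block of $z_{I,0}$. Variables outside the blocks are uniform and independent.

Let $\beta=(\alpha-1)/2$ and $\Phi(\lambda)=\lambda^2/(2\beta)-\ln\cosh\lambda$. The minima of $\Phi$ are $\pm\lambda_*$, where $\lambda_*=\beta\tanh\lambda_*\ge\beta-1$. They are nondegenerate, and for some $c=c(\beta)>0$,
$$c(|\lambda|-\lambda_*)^2\le\Phi(\lambda)-\Phi(\lambda_*)\le(|\lambda|-\lambda_*)^2.\tag{4}$$
Let $\delta=1/(1+e^{2\lambda_*})\le e^{3-\alpha}$.

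For $\theta\in\mathbb R^V$ let $\Psi(\theta)=k^3\,\mathrm{Pen}(z)$, where $z_v=(1+\theta_v/\lambda_*)/2$. This is a nonnegative quadratic polynomial, and the absolute values of its coefficients sum to at most $k^6$. As in the Hubbard–Stratonovich transformation, let $(\theta,x)$ have joint density proportional to
$$\exp\Big(-\frac{m\|\theta\|^2}{2\beta}-\Psi(\theta)+\theta\cdot\sigma(x)\Big).$$
Let $D$ be the distribution of $x$, and $D_\theta$ its distribution given $\theta$. Under $D_\theta$ the variables are independent, with mean $\tanh\theta_v$ in block $v$.

We first check that $D$ is $\alpha$-bounded. Write $\Psi=\frac12\theta^t\Psi_2\theta+\Psi_1\cdot\theta+\text{const}$, and let $Z=((m/\beta)\mathrm{Id}+\Psi_2)^{-1}$. Since $k^6=o(m)$, the absolute row sums of $Z$ are at most $(\beta+o(1))/m$. Integrating over $\theta$ gives
$$D(x)\propto\exp\big(\tfrac12(\sigma-\Psi_1)^tZ(\sigma-\Psi_1)\big)\propto\exp\big(\tfrac12x^tJ'x+h\cdot x\big),$$
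where $J'$ has absolute row sums at most $\beta+o(1)$, and $\max_i|h_i|=o(1)$. In $\{0,1\}$ coordinates we may take $\mathbf M=-2J'$ and $\mathbf w=2J'\mathbf 1-2h$. Since $2\beta+o(1)\le\alpha$, the distribution is $\alpha$-bounded.

We now consider $\theta$. Its density is proportional to $e^{-\Psi}\nu$, where $\nu$ is the product distribution with density proportional to $\prod_ve^{-m\Phi(\theta_v)}$. Call $\theta$ *central* if $\big||\theta_v|-\lambda_*\big|\le k^{-7}$ for all $v$. By (4), the non-central points have $\nu$-probability at most $e^{-k^{80}}$. Under $\nu$ the signs of the $\theta_v$ are uniform and independent of the absolute values. If $\theta$ is central and $\bar z$ is the Boolean vector of its signs, then $\Psi(\theta)=k^3\mathrm{Pen}(\bar z)+O(1/k)$.

Call $\theta$ good if it is central and $\mathrm{Pen}(\bar z)=0$. Under the measure $e^{-\Psi}\nu$, the good points belonging to each $y$ have mass $(1+o(1))2^{-|V|}$. All the other points together have mass at most $3e^{-k^3}$. Since $|V|\le k^2$, this proves part 2. Part 3 holds because a variable of block $v$ disagrees with the sign of $\theta_v$ with probability $1/(1+e^{2|\theta_v|})$. □

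### 6.3. The lower bound

**Theorem 17.** *There are absolute constants $c>0$ and $\alpha_0$ such that for every $\alpha\ge\alpha_0$ and all large $n$ there is an $\alpha$-bounded MEM distribution $D$ with the following property. Learning read-once DNF to error $1/4$ with deficit $n^{-ce^\alpha}$ with respect to $D$ has cost $n^{\Omega(\log n/\log\log n)}$.*

**Proof:** Take $D$ and $\delta$ from Lemma 16, and let
$$l=\Big\lfloor\frac{\ln k}{4\delta}\Big\rfloor,\qquad d=\lceil\ln n\rceil .$$
Choose $\alpha_0$ so large, and hence $\delta$ so small, that
$$l\ge33\ln k,\qquad2\delta\le e^{-16},\qquad2^l(2/\delta)^d\le e^l .$$
The last inequality can be met because $l/d$ tends to $1/(400\delta)$.

*The target.* Choose $s\in Y$ uniformly. For each accepting $\pi$ the target $g$ has $k^2$ terms. Each of them has one literal for each test in the list of $(s,\pi)$. The literal uses a variable from the block of the tested feature, and requires the prescribed value. There are at most $k^3l\le k^4$ literals in all. We place them on distinct variables, uniformly at random within their blocks, so $g$ is read-once.

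Let $\theta$ be good. Call a term *right* if its polynomial is $\pi_{s,y}$, and *wrong* otherwise. Under $D_\theta$ a right term is satisfied with probability at least $(1-2\delta)^l\ge1/k$. A wrong term is satisfied with probability at most $(2\delta)^{l/8}\le e^{-2l}$.

*The distribution.* We change $D_\theta$ so that no wrong term is ever satisfied. Let $T$ be a wrong term, $x^*$ its satisfying assignment, and $\mu=D_\theta(T=1)$. Let $e_S$, for $S\subseteq T$, be the usual orthonormal product basis for $D_\theta$. The projection of $T$ on the polynomials of degree at most $d$ is
$$T^{\le d}(x)=\mu\sum_{|S|\le d}e_S(x^*)e_S(x),$$
and $|T^{\le d}|\le\mu2^l(2/\delta)^d\le e^{-l}$. Put
$$u_T=\frac{T^{\le d}-T}{1-T^{\le d}(x^*)} .$$
Then $u_T\ge-1$, with equality at $x^*$. Under $D_\theta$ it is orthogonal to all polynomials of degree at most $d$, and $E[u_T^2]\le2e^{-2l}$.

Define $u_\theta$ by $1+u_\theta=\prod_{T\text{ wrong}}(1+u_T)$. The factors depend on disjoint sets of variables. Hence $u_\theta$ is orthogonal to every function of at most $d$ variables, and
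$$E_{D_\theta}[u_\theta^2]\le(1+2e^{-2l})^{k^3}-1\le e^{-l}.$$
If $\theta$ is not good, let $u_\theta=0$. Let $P$ be the mixture of the distributions $(1+u_\theta)D_\theta$, with the same weights as in $D$. Then $P$ and $D$ agree on every pair of variables. By the convexity of relative entropy, $KL(P\|D)\le e^{-l}$. Since $1/\delta\ge e^{\alpha-3}$, identity (1) shows that the deficit is at most $n^{-ce^\alpha}$.

Consider the label under $P$, given a good $\theta$. If $\langle s,y\rangle=0$, then all terms are wrong and $g=0$. If $\langle s,y\rangle=1$, there are $k^2$ right terms, whose distribution we did not change. All of them fail with probability at most $(1-1/k)^{k^2}\le e^{-k}$. So $g=\langle s,y\rangle$ except with probability $e^{-k}$.

*The queries.* Let $\mathcal R$ have $x\sim D$ and an independent uniform label. For a query $\phi$, the difference in Lemma 1 equals $X_1+X_2+O(e^{-k})$, where
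$$X_1=E_\theta\Big[\mathbf 1_{\rm good}\,E_{D_\theta}\big[u_\theta(x)\,\phi(x,\langle s,y\rangle)\big]\Big],$$
$$X_2=E_\theta\Big[\mathbf 1_{\rm good}\,(-1)^{\langle s,y\rangle}\,E_{D_\theta}\Big[\frac{\phi(x,0)-\phi(x,1)}2\Big]\Big].$$

By Lemma 16(2), $X_2=\sum_y(-1)^{\langle s,y\rangle}b_y$, where $b_y$ does not depend on the instance and $|b_y|\le2/|Y|$. Therefore $E_s[X_2^2]=\sum_yb_y^2\le4/|Y|$.

To bound $X_1$, fix $s$ and a good $\theta$, and write $(\cdot,\cdot)$ for the inner product of $L^2(D_\theta)$. Let $u$ and $u'$ be the functions $u_\theta$ for two independent placements of the literals. The placements share more than $d$ variables with probability at most $(k^8/m)^{d+1}\le n^{-d/2}$. If they share at most $d$ variables then $(u,u')=0$, because the expectation of $u'$ given the variables of $u$ depends only on the shared variables. In every case $|(u,u')|\le1$.

Let $f=\phi(\cdot,\langle s,y\rangle)$, which does not depend on the placement. By the Cauchy–Schwarz inequality,
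$$E\big[(u,f)^2\big]=\big(E[u\otimes u],\,f\otimes f\big)\le\big\|E[u\otimes u]\big\|=E\big[(u,u')^2\big]^{1/2}\le n^{-d/4}.$$
Jensen's inequality over $\theta$ now gives $E[X_1^2]\le n^{-d/4}$.

Thus Lemma 1 applies with $\xi=O(1/|Y|+n^{-d/4}+e^{-2k})=n^{-\Omega(\log n/\log\log n)}$. □

Theorems 8 and 17 show that for large $\alpha$ the critical deficit is $n^{-e^{\Theta(\alpha)}}$. We end with the consequence for examples drawn from $D$ itself.

**Corollary 18.** *Let $\alpha\ge\alpha_0$, and let $D$ and $c$ be as in Theorem 17. An algorithm that learns read-once DNF over $D$ to error $1/5$, using polynomially many statistical queries of accuracy $\tau$, has $\tau<4n^{-ce^\alpha/2}$ for all large $n$.*

**Proof:** Let $\Delta=n^{-ce^\alpha}$, and suppose that $\tau\ge4\sqrt\Delta$. Let $P$ have deficit at most $\Delta$. By Lemma 3, an answer of accuracy $\tau/2$ for $P$ is an answer of accuracy $\tau$ for $D$. On such answers the algorithm reaches error $1/5$ under $D$, and hence error at most $1/5+\sqrt\Delta\le1/4$ under $P$. Its cost is polynomial in $n$, contradicting Theorem 17. □

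## References

Aaronson, S. & Wigderson, A. (2009). Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory, 1*(1).

Abboud, A., Rubinstein, A., & Williams, R. (2017). Distributed PCP theorems for hardness of approximation in P. In *Proceedings of FOCS*.

Blanc, G., Lange, J., Strassle, C., & Tan, L.-Y. (2025). A distributional-lifting theorem for PAC learning. In *Proceedings of COLT*. arXiv:2506.16651.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., & Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC*.

Chandrasekaran, G., Gaitonde, J., Moitra, A., & Vasilyan, A. (2026). Low-degree learning from localization schemes. arXiv:2604.06109.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability, 3*(1), 146–158.

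Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., & Wimmer, K. (2015). Approximate resilience, monotonicity, and the complexity of agnostic learning. In *Proceedings of SODA*. arXiv:1405.5268.

Diakonikolas, I., Kane, D. M., & Stewart, A. (2018). Learning geometric concepts with nasty noise. In *Proceedings of STOC*.

Feng, W., Yang, X., Yu, Y., & Zhang, Y. (2026). Learning AC⁰ under locally sampleable graphical models. arXiv:2607.08303.

Georgii, H.-O. (1988). *Gibbs Measures and Phase Transitions*. Berlin: de Gruyter.

Haussler, D., Kearns, M., Littlestone, N., & Warmuth, M. K. (1991). Equivalence of models for polynomial learnability. *Information and Computation, 95*(2), 129–161.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM, 45*(6), 983–1006.

Kearns, M., Li, M., & Valiant, L. G. (1994). Learning Boolean formulas. *Journal of the ACM, 41*(6), 1298–1328.

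Klivans, A. R., Stavropoulos, K., & Vasilyan, A. (2024). Learning constant-depth circuits in malicious noise models. arXiv:2411.03570.

Mansour, Y. & Schain, M. (2001). Learning with maximum-entropy distributions. *Machine Learning, 45*, 123–145.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Sly, A. (2010). Computational transition at the uniqueness threshold. In *Proceedings of FOCS*.

Verbeurgt, K. (1990). Learning DNF under the uniform distribution in quasi-polynomial time. In *Proceedings of COLT* (pp. 314–326).

Vuffray, M., Misra, S., Lokhov, A. Y., & Chertkov, M. (2016). Interaction screening: Efficient and sample-optimal learning of Ising models. In *Advances in Neural Information Processing Systems 29*.
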